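\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\title{\LARGE\textbf{Optimal transfer for endpoints and extreme quantiles\\ when the extreme value index is below $-1/2$}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\RVR}{\mathrm{RVR}}

\begin{document}
\maketitle

\noindent\rule{\linewidth}{0.4pt}
When the Extreme Value Index (EVI) $\gamma$ of a target variable is below $-1/2$, the error in estimating its endpoint and extreme quantiles is governed by a few top observations. We determine how much of this error tail dependent source variables can remove. The asymptotic minimax risk is that of a location problem for a marked Poisson process, and a randomized estimator attains it without knowing the EVI or the dependence structure. We assume a second-order condition on the target and polynomial convergence of the tail dependence. Each source must either be observed on a sample of larger order, or satisfy a second-order condition with EVI above $-1/2$. In the latter case no unpaired data are needed. The sources can remove the entire first-order error. For one source, this happens exactly when the spectral distribution, on a logarithmic scale, fails to have a density whose square root lies in the Sobolev space of order $1/(2|\gamma|)$. The same criterion decides, in the minimax sense, whether probabilities of order $1/n$ can be estimated with vanishing relative error. Finally, at a given tail dependence coefficient $\lambda>0$, the optimal relative variance reduction can equal one, and its infimum has exact order $\lambda/\ln^2(e/\lambda)$.

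\noindent\rule{\linewidth}{0.4pt}

\section{Introduction}

In Extreme Value Theory (EVT), the Extreme Value Index (EVI) $\gamma$ is usually estimated on the way to something else: a quantile at or beyond the edge of a sample of size $n$, a probability of order $1/n$, or the right endpoint. These problems change in nature at $\gamma=-1/2$. Below this value, the main uncertainty is the gap between the sample maximum and the endpoint, which the target sample does not determine even in the limit. This regime includes densities with a positive finite limit at the endpoint, for which $\gamma=-1$.

Transfer from related variables is a recent way to improve tail estimates. In the semi-supervised setting, $n$ joint observations of a target and some sources come with $m$ further observations of the sources. \citet{AE} correct the Hill estimator with two source estimates. For matched thresholds, their relative variance reduction (RVR) is $\lambda^2m/(n+m)$, where $\lambda$ is the tail dependence coefficient. \citet{AEZ} treat the EVI and extreme quantiles through maximum likelihood, whose usual theory requires $\gamma>-1/2$. \citet{BMB}, the starting point of the present work, apply approximate control variates to the Hill and moment estimators and relate the gain to $\lambda^2$. They name two directions for further work: extreme quantiles and rare event probabilities, and the range $\gamma\le-1/2$.

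All these corrections act on Gaussian fluctuations of averages over many extremes. For $\gamma<-1/2$, those fluctuations are not what limits extrapolation. As shown below, the optimal risk for an extreme quantile is the same whether or not the EVI is known. A useful source has to carry information about the gap itself. It can do so: if the unit with the largest target value has a source value that is rare even for a sample of size $n$, then the gap is probably small.

Without sources, non-regular endpoint estimation is classical; see \citet{Hall}, \citet{Smith} and \citet{HW}. The Poisson limits and the optimality of Bayes and Pitman estimators are developed in \citet{IH}. \citet{HP} and \citet{CH} treat parametric models in which covariates move the boundary. \citet{MW} use equivariance to base tail inference on a fixed number of order statistics. Here the quantity of interest is the marginal endpoint, and the sources are linked to the target through an arbitrary, unknown tail copula. To our knowledge, transfer has not been studied in this regime.

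This paper answers three questions for $\gamma<-1/2$, under the conditions of Section~\ref{sec:evt}.
\begin{enumerate}
\item \emph{What is the best possible transfer?} Theorems~\ref{th:upper} and~\ref{th:lower} give the exact asymptotic minimax risk, for any fixed number of sources, and an estimator that attains it. If the sources satisfy second-order conditions with EVIs above $-1/2$, the full gain is available with $m=0$. Otherwise $m/n\to\infty$ suffices.
\item \emph{Can transfer change the order of the error?} Theorem~\ref{th:zero} gives a necessary and sufficient condition. It concerns the roughness of the spectral distribution, and it can hold for arbitrarily small $\lambda$.
\item \emph{What does tail dependence guarantee?} Theorem~\ref{th:lambda} shows that the guaranteed RVR has exact order $\lambda/\ln^2(e/\lambda)$, which is much larger than $\lambda^2$ for small $\lambda$.
\end{enumerate}

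Section~\ref{sec:evt} sets out the model, and Section~\ref{sec:pitman} describes the limiting problem. Section~\ref{sec:main} defines the estimator and states the results. Section~\ref{sec:examples} works out examples. The proofs are in the appendices.

\section{Extreme Value Theory}\label{sec:evt}

We observe i.i.d.\ pairs $(Y_i^T,Y_i^S)_{i\le n}$ in $\mathbb R\times\mathbb R^d$, and $m=m(n)\ge0$ further independent copies of $Y^S$. All margins are continuous. Throughout, $k=k(n)\to\infty$ is an integer sequence with $k\le\sqrt n$.

\subsection{Marginal tails}

For a distribution function $F$, write $Q(u)=F^{\leftarrow}(1-u)$.

\begin{definition}[Generalized Pareto tail at level $k$]\label{def:gp}
A distribution has a generalized Pareto (GP) tail at level $k$, with index $\gamma$, if there are $\mu_n\in\mathbb R$ and $\sigma_n>0$ such that, for every $\varepsilon>0$ and uniformly in $0<x\le5$,
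\begin{align}
Q(kx/n)=\mu_n+\sigma_n\Big\{\frac{x^{-\gamma}-1}{\gamma}+O\big(k^{-1/2}x^{-\gamma-\varepsilon}\big)\Big\}.\label{eq:gp}
\end{align}
For $\gamma=0$, the fraction is read as $-\ln x$.
\end{definition}

This follows from the usual second-order condition with $\sqrt k\,A(n/k)=O(1)$, by the uniform inequality in Theorem 2.3.6 of \citet{dHF}. If the second-order parameter is negative, any $k$ with $\ln k=o(\ln n)$ will do.

\medskip\noindent\textbf{Condition (T).} The target has a GP tail at level $k$ with index $\gamma^T=-a$, where $a>1/2$.\medskip

Put $\alpha=1/a\in(0,2)$. Let $y^*$ be the target endpoint and let $s_n=y^*-Q_T(1/n)$, which is the order of the gap. Letting $x\to0$ in \eqref{eq:gp} gives $y^*=\mu_n+\sigma_n/a$. Taking $\varepsilon=1/4$ then gives
\begin{align}
y^*-Q_T(x/n)=s_nx^a\big\{1+O\big(k^{-1/4}(1+x^{-1/4})\big)\big\},\qquad 0<x\le5k.\label{eq:target}
\end{align}

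\noindent\textbf{Condition (S).} For each source, one of the following is known to hold.
\begin{itemize}
\item[(S1)] It has a GP tail at level $k$ with an unknown index greater than $-1/2$. Here $m$ is arbitrary.
\item[(S2)] $m/n\to\infty$. Here the source margin is arbitrary.
\end{itemize}

\subsection{Tail dependence}

Let $U=1-F_T(Y^T)$, and let $V$ be the vector of the corresponding uniform variables for the sources. Put $\kappa(z)=1/(1+z)$, applied coordinatewise. Equip $[0,\infty]^d$ with the distance $\|\kappa(z)-\kappa(z')\|$, and write $\mathcal W$ for the $1$-Wasserstein distance.

\medskip\noindent\textbf{Condition (D).} There are a distribution $G$ on $(0,\infty]^d$ and $\tau>0$ such that, as $t\to0$,
\begin{align}
\mathcal W\Big(\text{law of }(U/t,\,V/U)\text{ given }U\le t,\ \ \mathrm{Unif}[0,1]\otimes G\Big)=O(t^\tau).
\end{align}

We call $G$ the \emph{spectral distribution} and write $Z\sim G$. The existence of this limit is equivalent to the existence of the tail copulas involving the target. A polynomial rate for those tail copulas gives (D), by comparing the two laws on a grid whose mesh is a small power of $t$.

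Uniformity of the margins forces $\E[1/Z_j]\le1$ for each coordinate $j$. We call any $G$ with this property \emph{admissible}. No smoothness of $G$ is assumed. For one source, the tail copula and the tail dependence coefficient are
\begin{align}
R(x,y)=\E\min(x,y/Z),\qquad \lambda=\E\min(1,1/Z).
\end{align}
Tail independence corresponds to $G=\delta_\infty$.

\section{The Pitman method}\label{sec:pitman}

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process, and put $D_i=\Gamma_i^a$. Let $Z_1,Z_2,\ldots$ now denote i.i.d.\ vectors with law $G$, independent of this process. Divide the largest target values by $s_n$, and multiply their source probabilities by $n$. The resulting points behave like
\begin{align}
(h-D_i,\ \Gamma_iZ_i)_{i\ge1},\label{eq:limit}
\end{align}
where $h$ is the rescaled endpoint. Estimating $h$ equivariantly amounts to predicting the gap $D_1$ from
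\begin{align}
\F=\sigma\big(D_i-D_1,\ \Gamma_iZ_i:\ i\ge1\big).
\end{align}

By a \emph{loss} we mean an even, continuous function $\ell$, strictly increasing on $[0,\infty)$, with $\ell(0)=0$ and $\ell(x)=O(x^2)$ at infinity.

\begin{definition}[Pitman risk and optimal RVR]
The risk of the best equivariant estimator \citep{Pitman} in \eqref{eq:limit} is
\begin{align}
r_\ell(a,G)=\inf\big\{\E\,\ell(c-D_1):\ c\text{ is }\F\text{-measurable}\big\}.
\end{align}
For squared loss, write $r(a,G)=\E\,\var(D_1\mid\F)$, and set
\begin{align}
\RVR(a,G)=1-\frac{r(a,G)}{r(a,\delta_\infty)}.
\end{align}
\end{definition}

The denominator is positive by Theorem~\ref{th:zero}. It is the variance of the \emph{best} equivariant estimator that uses the target alone, so the RVR measures only what the sources add.

\section{Variance-reduced endpoint and extreme quantile estimators}\label{sec:main}

\subsection{Transferred endpoint estimator}

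The estimator fits \eqref{eq:limit} on a vanishing fraction of the sample and applies the Pitman rule to the rest. Since $G$ need not have a density, the same small noise is added to the data and to the model. This device is borrowed from noisy approximate Bayesian computation \citep{FP}. All ranks are counted from the largest value.

\begin{definition}[Transferred endpoint estimator]\label{def:est}
Choose integers $L\to\infty$ with $L\le\ln k$. If \textup{(S2)} is used, also require $L\le\ln(m/n)$.
\begin{enumerate}
\item \emph{Pilot fit.} Use the first $n'=\lfloor n/\sqrt k\rfloor$ pairs, and put $k'=\lfloor\sqrt k\rfloor$. Let $y_j$ be their target value of rank $jk'$, for $j=1,2,4$. Set
\begin{align}
\widehat a=\max\Big(\frac12,\ \log_2\frac{y_2-y_4}{y_1-y_2}\Big),\qquad
\widehat s=\frac{y_1-y_2}{(2^{\widehat a}-1)(nk'/n')^{\widehat a}}.
\end{align}
For the pilot unit with target rank $i$, divide its $d$ source ranks within the pilot by $i$. Let $\widehat G$ be the empirical distribution of these vectors for $i\le k'$.

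\item \emph{Source probabilities.} Under \textup{(S1)}, use the GP survival function that takes the value $jk/n$ at the paired source value of rank $jk$, for $j=1,2,4$ \citep{Pickands}. Under \textup{(S2)}, use the empirical survival function of the unpaired sample. This gives an estimate $\widehat V$ for each unit.

\item \emph{Top observations.} Let $Y_{(1)}^T>\cdots>Y_{(L)}^T$ be the largest target values outside the pilot, and let $\widehat V_{(i)}$ belong to the same units. With an independent standard normal vector $\xi$, put
\begin{align}
(X^T,X^S)=\Big(\big(Y_{(i)}^T/\widehat s\big)_{i\le L},\ \big(\kappa(n\widehat V_{(i)})\big)_{i\le L}\Big)+\xi/L.
\end{align}

\item \emph{Pitman rule.} Given the pilot, let $\widehat f$ be the density of
\begin{align}
\Big(\big(-\Gamma_i^{\widehat a}\big)_{i\le L},\ \big(\kappa(\Gamma_i\widehat Z_i)\big)_{i\le L}\Big)+\xi/L,\label{eq:fitted}
\end{align}
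where the $\widehat Z_i$ are i.i.d.\ with law $\widehat G$, independent of $(\Gamma_i)$ and $\xi$. Let $\pi$ be the probability density proportional to $h\mapsto\widehat f(X^T-h\mathbf 1,X^S)$. Let $\widehat h$ be the smallest minimizer of $t\mapsto\int\ell(t-h)\pi(h)\,dh$.
\end{enumerate}
The estimators of the endpoint, of $Q_T(p)$ and of $\Prob(Y^T>y)$ are
\begin{align}
\widehat y^*=\widehat s\,\widehat h,\qquad
\widehat Q(p)=\widehat y^*-\widehat s\,(np)^{\widehat a},\qquad
\widehat p(y)=\frac1n\Big(\frac{\widehat y^*-y}{\widehat s}\Big)_+^{1/\widehat a}.
\end{align}
\end{definition}

\begin{theorem}\label{th:upper}
Assume \textup{(T)}, \textup{(S)} and \textup{(D)}. For every loss $\ell$ and every $M>0$,
\begin{align}
\limsup_{n\to\infty}\E\Big[M\wedge\ell\Big(\frac{\widehat y^*-y^*}{s_n}\Big)\Big]\le r_\ell(a,G).
\end{align}
The same bound holds for $(\widehat Q(p_n)-Q_T(p_n))/s_n$ whenever $np_n=O(1)$. Moreover, if $h_\beta$ is the $\beta$-quantile of $\pi$, with $0<\beta<1$, then $\Prob(y^*\le\widehat s\,h_\beta)\to\beta$.
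\end{theorem}

Appendix~\ref{app:upper} contains the proof. The last assertion provides asymptotically exact confidence intervals. The next theorem shows that the risk bound is the minimax value for every $a$ and $G$.

\begin{theorem}\label{th:lower}
Let $a>1/2$ and let $G$ be admissible. There is a distribution satisfying \textup{(T)}, \textup{(S1)} and \textup{(D)} with these parameters, for which the following holds. Let $P_\theta$ be obtained by shifting its target to have endpoint $\theta$. For every $m(n)$ and every loss $\ell$,
\begin{align}
\lim_{M\to\infty}\lim_{A\to\infty}\liminf_{n\to\infty}\ \inf_{\widetilde\theta}\ \sup_{|\theta|\le As_n}
\E_\theta\Big[M\wedge\ell\Big(\frac{\widetilde\theta-\theta}{s_n}\Big)\Big]\ge r_\ell(a,G).
\end{align}
The infimum is over all randomized estimators, which may use every feature of the model except $\theta$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The bound also applies to quantiles, since $Q_T(p)-\theta$ is known in this family. The estimator $\widehat y^*$ is shift equivariant, so its risk does not depend on $\theta$ and the two theorems match. There is thus no first-order cost for not knowing the EVI, the scale, the tail copula or the source margins. Under (S1), the optimal risk is the same for $m=0$ as for an arbitrarily large unpaired sample.

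Condition (S) cannot simply be dropped. Take $Y^S=Y^T$ and $m=O(n)$. The data are then $n+m$ target observations, and Theorem~\ref{th:lower} with $G=\delta_\infty$ gives a minimax error of order $s_n$. Yet $Z=1$, so $r_\ell(a,G)=0$.

\subsection{Complete transfer}

We say that transfer is \emph{complete} when $r_\ell(a,G)=0$. Let $G_t$ be the law of $e^tZ$, and write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Define
\begin{align}
\omega(t)=H^2(G,G_t),\qquad J_\alpha(G)=\int_0^1\frac{\omega(t)}{t^{1+\alpha}}\,dt.
\end{align}

\begin{theorem}\label{th:zero}
For every $a>1/2$, every admissible $G$ and every loss $\ell$,
\begin{align}
r_\ell(a,G)=0\quad\Longleftrightarrow\quad J_\alpha(G)=\infty.
\end{align}
For one source, $J_\alpha(G)<\infty$ if and only if the law of $\ln Z$, restricted to $\mathbb R$, has a density $f$ with $\sqrt f$ in the Sobolev space $W^{\alpha/2,2}(\mathbb R)$.
\end{theorem}

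The proof is in Appendix~\ref{app:zero}. Hellinger criteria for distinguishing a sequence from one \emph{fixed} translate go back to \citet{Kakutani} and \citet{Shepp}. Pairwise singularity does not in general give an exact estimator of a continuous parameter. The main step here is to exclude a shift that may depend on the whole sample.

\begin{corollary}\label{cor:prob}
Assume \textup{(T)}, \textup{(S)} and \textup{(D)}.
\begin{itemize}
\item If $J_\alpha(G)=\infty$, then $\widehat y^*-y^*=o_{\Prob}(s_n)$. Also $\widehat p(y_n)/\Prob(Y^T>y_n)\to1$ in probability whenever $n\Prob(Y^T>y_n)$ has a positive finite limit.
\item If $J_\alpha(G)<\infty$, take the family of Theorem~\ref{th:lower} and $y_n=-n^{-a}$. No estimator has either of these properties along both $\theta=0$ and $\theta=n^{-a}$.
\end{itemize}
\end{corollary}

Estimation without a source always falls in the second case, since then $\omega=0$.

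\subsection{Influence of tail dependence on the variance reduction}

\begin{theorem}\label{th:lambda}
Consider one source, and let $\mathcal G_\lambda$ be the set of admissible distributions with tail dependence coefficient $\lambda$. For each $a>1/2$ there are $0<c_a\le C_a<\infty$ such that, for all $\lambda\in(0,1]$,
\begin{align}
c_a\frac{\lambda}{\ln^2(e/\lambda)}\le\inf_{G\in\mathcal G_\lambda}\RVR(a,G)\le C_a\frac{\lambda}{\ln^2(e/\lambda)},
\qquad \max_{G\in\mathcal G_\lambda}\RVR(a,G)=1.
\end{align}
In particular, the optimal variance is strictly reduced if and only if $\lambda>0$.
\end{theorem}

The proof is in Appendix~\ref{app:lambda}. Tail dependence therefore guarantees a gain, but it does not rank sources. A source with small $\lambda$ can be more useful than one with $\lambda$ close to one.

\section{Examples}\label{sec:examples}

\subsection{Gumbel copula}

Let $\gamma^T=-1$. The gap $\Gamma_1$ is independent of the spacings, so $r(1,\delta_\infty)=1$. If $\E Z^2<\infty$, linear prediction of $\Gamma_1$ from the single mark $\Gamma_1Z_1$ gives
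\begin{align}
\RVR(1,G)\ge\frac{(\E Z)^2}{2\E Z^2-(\E Z)^2}.
\end{align}
For the Gumbel copula with parameter $\vartheta>3$, we have $\Prob(Z>z)=(1+z^\vartheta)^{1/\vartheta-1}$. Hence $\E Z^j=(j/\vartheta)\,\mathrm{Beta}(j/\vartheta,\,1-(j+1)/\vartheta)$ for $j=1,2$. At the values $\vartheta=5$ and $\vartheta=10$ used by \citet{BMB}, the bound exceeds $68\%$ and $92\%$. With a Pareto source, these reductions need no unpaired data. Transfer is not complete, because $\ln Z$ has finite Fisher information and so $\omega(t)=O(t^2)$.

\subsection{Multi-fidelity models}

Suppose that $\ln Z$ is uniform on an interval, so that the source gives the exceedance probability up to a bounded factor. Then $\omega(t)$ is proportional to $t$ for small $t>0$. Transfer is complete for $-1\le\gamma^T<-1/2$ and incomplete for $\gamma^T<-1$, whatever the length of the interval.

More generally, if $\ln Z$ has a finite lower endpoint $z_0$, then $\omega(t)\ge\Prob(\ln Z<z_0+t)$. Consider two smooth deterministic simulators with $q\le3$ inputs, which have a smooth positive density on a compact domain. Suppose that the simulators share a unique maximizer, which is interior and nondegenerate for both. Then $\gamma^T=-2/q$, and $Z$ is proportional to the power $q/2$ of the ratio of the two Hessian forms in a random direction. Near its minimum on the sphere, this ratio grows at most quadratically. Thus $\omega(t)\ge c\,t^{(q-1)/2}$ for small $t>0$. Since $\alpha=q/2$, transfer is complete however different the two Hessians are. The source is short-tailed here, so the estimator is used under (S2).

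\section{Conclusion}

For $\gamma^T<-1/2$, sources help by locating the largest target observations relative to the endpoint. Under (T), (S) and (D), their value for the endpoint and for extreme quantiles is given exactly by $r_\ell(a,G)$. The optimal variance drops whenever there is tail dependence, and the order of the error drops exactly when $J_\alpha(G)=\infty$.

The results are asymptotic, and the finite-sample choice of $k$ and $L$ has not been studied. They do not cover $\gamma^T=-1/2$, or sources with EVI at most $-1/2$ when $m=O(n)$. The exact rate under complete transfer also remains open.

\appendix

\section{Proof of Theorem \ref{th:upper}: attaining the Pitman risk}\label{app:upper}

Call a sequence \emph{negligible} if it is $o_{\Prob}(L^{-p})$ for every $p$. Negative powers of $k$ are negligible, and so is $\sqrt{n/m}$ when (S2) is used.

\subsection{The pilot fit}

The uniform order statistic of rank $jk'$ in the pilot is $(jk'/n')(1+O_{\Prob}(k^{-1/4}))$. By \eqref{eq:target},
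\[
y^*-y_j=s_n(jnk'/n')^a\big(1+O_{\Prob}(k^{-1/4})\big),\qquad j=1,2,4.
\]
Thus $\widehat a-a=O_{\Prob}(k^{-1/4})$ and $\widehat s/s_n-1=O_{\Prob}(k^{-1/4}\ln k)$. Both are negligible.

Uniform order statistics satisfy $\max_{i\ge i_0}|n'U_{i:n'}/i-1|=O_{\Prob}(i_0^{-1/2})$, by their representation through exponential sums and the H\'ajek--R\'enyi inequality. Apply this to every margin with $i_0=k^{1/4}$. For all but $(d+1)k^{1/4}$ of the $k'$ selected units, the rank ratios equal $(V/U)(1+O_{\Prob}(k^{-1/8}))$, uniformly.

Given $U_{k'+1:n'}=t$, the selected units, in random order, are i.i.d.\ from the law conditional on $U\le t$. By (D), the law of their ratios $V/U$ is within $O(t^\tau)$ of $G$, and $t=O_{\Prob}(1/k)$. An empirical measure of $k'$ points in $[0,1]^d$ is within $O_{\Prob}(k'^{-1/(d+2)})$ of its parent law in $\mathcal W$, uniformly over that law. Since $\kappa$ is Lipschitz in $\ln z$, it follows that $\mathcal W(\widehat G,G)$ is negligible.

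\subsection{The source probabilities}

We show that
\begin{align}
\max_{i\le L}\big\|\kappa(n\widehat V_{(i)})-\kappa(nV_{(i)})\big\|\quad\text{is negligible}.\label{eq:source}
\end{align}
It is enough to treat one source. Under (S2), given the paired sample, $n\widehat V$ has mean $nV$ and variance at most $(n/m)nV$. Hence
\[
\E|\kappa(n\widehat V)-\kappa(nV)|\le\E\frac{|n\widehat V-nV|}{1+nV}\le\sqrt{n/m}.
\]
Summing over the $L$ units proves \eqref{eq:source}.

Under (S1), let $\gamma>-1/2$ be the source index. The fitted survival function is
\[
\widehat S(y)=\frac kn\Big(1+\widehat\gamma\,\frac{y-\widehat\mu}{\widehat\sigma}\Big)_+^{-1/\widehat\gamma}.
\]
Its parameters are smooth functions of three order statistics. By \eqref{eq:gp}, the quantities $\widehat\gamma-\gamma$, $(\widehat\mu-\mu_n)/\sigma_n$ and $\widehat\sigma/\sigma_n-1$ are $O_{\Prob}(k^{-1/2})$. Let $y=Q(kx/n)$ with $k^{-1-\delta}\le x\le k^{-1+\delta}$. If $\gamma\ne0$, then uniformly in this range,
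\[
1+\widehat\gamma\,\frac{y-\widehat\mu}{\widehat\sigma}
=x^{-\gamma}\big\{1+O_{\Prob}\big(k^{-1/2}(x^{-\varepsilon}+x^\gamma)\big)\big\}.
\]
Because $\gamma>-1/2$, the remainder is bounded by a negative power of $k$ when $\delta$ and $\varepsilon$ are small. If $\gamma=0$, then $w=(y-\widehat\mu)/\widehat\sigma=-\ln x+O_{\Prob}(k^{-1/2}x^{-\varepsilon})$, and $\widehat\gamma^{-1}\ln(1+\widehat\gamma w)=w+O_{\Prob}(k^{-1/2}\ln^2k)$.

In both cases, $\widehat S(Q(v))/v-1$ is negligible uniformly over $k^{-\delta}\le nv\le k^\delta$. With probability tending to one, no unit has $nV<k^{-\delta}$. For $nV>k^\delta$, monotonicity of $\widehat S$ shows that both terms in \eqref{eq:source} are $O_{\Prob}(k^{-\delta})$. This proves \eqref{eq:source}.

\subsection{Coupling with the fitted model}

Put $t=L^2/n$. By (D), we can couple the vector $(U/t,V/U)$ of each non-pilot unit having $U\le t$ with a vector of law $\mathrm{Unif}[0,1]\otimes G$. The expected sum of the distances is $O(L^2t^\tau)$, which is negligible. The number of these units is binomial, and its law is within $t+n't\to0$ of the Poisson law with mean $L^2$ in total variation. Multiply the uniform coordinates by $L^2$. With probability tending to one, the coupled vectors are then the points with $\Gamma_i\le L^2$ of a sequence $(\Gamma_i,Z_i)$ as in Section~\ref{sec:pitman}. This sequence can be taken independent of the pilot.

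With probability tending to one, $\Gamma_{L+1}<L^2$, and $\Gamma_1$ and the next $L$ spacings all exceed $L^{-2}$. The coupling then preserves the identity and order of the first $L$ points, except on an event of vanishing probability. Given the pilot, couple each $Z_i$ optimally with $\widehat Z_i\sim\widehat G$, independently over $i$.

Let $\widehat\Xi$ be the vector \eqref{eq:fitted} without noise, built from these variables. Put
\[
\Xi=\Big(\big((Y_{(i)}^T-y^*)/\widehat s\big)_{i\le L},\ \big(\kappa(n\widehat V_{(i)})\big)_{i\le L}\Big).
\]
We have $\kappa(xz)=\kappa(z)/\{\kappa(z)+x(1-\kappa(z))\}$. For $L^{-2}/2\le x\le2L^2$, this is Lipschitz in $(x,\kappa(z))$ with a constant polynomial in $L$. The same is true of $x^b$ as a function of $(x,b)$, for $b$ near $a$. By \eqref{eq:target} and the two preceding subsections, $\|\Xi-\widehat\Xi\|$ is negligible.

Two normal laws with covariance $L^{-2}I$ are at total variation distance at most $L$ times the distance between their means. Therefore, uniformly over measurable functions $0\le\Phi\le1$ that may depend on the pilot,
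\begin{align}
\big|\E\Phi(\Xi+\xi/L)-\E\Phi(\widehat\Xi+\xi/L)\big|\le\E\big[1\wedge L\|\Xi-\widehat\Xi\|\big]\to0.\label{eq:tv}
\end{align}

\subsection{The risk}

Condition on the pilot and consider the location model $\widehat f(x^T-h\mathbf1,x^S)$. The density $\pi(X_1^T+\cdot)$ is the conditional density of $h-X_1^T$ given the invariants $(X_i^T-X_1^T)_i$ and $X^S$. Since $\widehat f$ is a Gaussian mixture whose mixing law has all moments, $\pi$ is well defined and has a finite second moment. The function minimized in Definition~\ref{def:est} is continuous and lies strictly below its limit at $\pm\infty$, so $\widehat h$ exists. It is the best equivariant estimator in this model. Write $\widehat r$ for its risk. Equivariance and \eqref{eq:tv} give
\begin{align}
\E\big[M\wedge\ell((\widehat y^*-y^*)/\widehat s)\big]\le\E[M\wedge\widehat r]+o(1).\label{eq:risk}
\end{align}

Fix $\varepsilon>0$. In the definition of $r_\ell$, we may take $c\ge0$. We may also take it bounded, by dominated convergence and the inequality $\ell(c\wedge B-D_1)\le\ell(c-D_1)+\ell(D_1)$. Every bounded $\F$-measurable variable is a limit in probability of uniformly bounded continuous functions of finitely many of the variables $D_i-D_1$ and $\kappa(\Gamma_iZ_i)$. Hence there are a fixed $K$ and a bounded continuous $c$ such that the rule
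\[
X_1^T+c\big((X_i^T-X_1^T,\,X_i^S)_{i\le K}\big)
\]
has risk at most $r_\ell(a,G)+\varepsilon$ under the parameters $(a,G)$ and zero noise. Its risk is continuous in the exponent, the spectral distribution and the noise level, because $\ell$ grows at most quadratically. Thus $\widehat r\le r_\ell(a,G)+\varepsilon+o_{\Prob}(1)$.

Insert this in \eqref{eq:risk} and let $\varepsilon\to0$. We may replace $\widehat s$ by $s_n$, since their ratio tends to one and $M\wedge\ell$ is continuous with a finite limit at infinity. This proves the endpoint bound.

If $np_n=O(1)$, then \eqref{eq:target} and the pilot bounds give $\widehat Q(p_n)-Q_T(p_n)=\widehat y^*-y^*+o_{\Prob}(s_n)$. This proves the quantile bound. Finally, in the fitted model, $\{h\le h_\beta\}$ has conditional probability exactly $\beta$ given the invariants. Applying \eqref{eq:tv} to its indicator proves the last assertion. \hfill$\square$

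\section{Proof of Theorem \ref{th:lower}: the minimax bound}\label{app:lower}

\subsection{The location family}

Let $W$ be standard exponential and independent of $Z\sim G$. In this subsection, $Z_j$ is the $j$-th coordinate of $Z$. Set $Y^T=\theta-W^a$, so that $U=1-e^{-W}$. Then $Q_T(u)=\theta-u^a(1+O(u))$. Since $k\le\sqrt n$, condition (T) holds, and $s_n\sim n^{-a}$.

On $(0,\infty)$, the variable $WZ_j$ has density $f_j(v)=\E[Z_j^{-1}e^{-v/Z_j}]\le1$. If $WZ_j\le1$, put $V_j=WZ_j$. Otherwise draw $V_j$ independently from the density $(1-f_j)/\Prob(WZ_j>1)$ on $(0,1)$. This density is at most $e$, because $\Prob(WZ_j>1)=\E e^{-1/Z_j}\ge e^{-1}$. Each $V_j$ is uniform. Take $1/V_j$ as the $j$-th source, so that (S1) holds.

To check (D), condition on $U\le t$ and couple $V/U$ with $Z$. If $WZ_j\le1$, then $V_j/U=Z_j(1+O(t))$. Otherwise $\kappa(Z_j)=O(t)$, and $\kappa(V_j/U)\le t/(t+V_j)$ has conditional mean $O(t\ln(1/t))$. Thus (D) holds for every $\tau<1$.

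\subsection{Reduction to the Poisson model}

If $J_\alpha(G)=\infty$, then $r_\ell(a,G)=0$ by Sections~\ref{sec:scales}--\ref{sec:replica}, which do not use the present appendix. So assume $J_\alpha(G)<\infty$.

The unpaired data are independent of the pairs, and their law does not depend on $\theta$. Each source vector is a randomized function of $WZ$. Writing $\theta=hn^{-a}$, it therefore suffices to bound the risk when we observe $n$ copies of $(h-(nW)^a,\,nWZ)$. Let $\nu_{n,h}$ be their common law. The first coordinate has density $n^{-1}\rho_n(h-x)$, where
\[
\rho_n(y)=\alpha y^{\alpha-1}e^{-y^\alpha/n},\qquad y>0.
\]
Given that it equals $x$, the second coordinate has law $G_{\alpha\ln(h-x)}$.

Let $|h|\le A$ and $B\ge4A$, and let $\nu_{n,h}^B$ be the restriction to $\{x\le-B\}$. Then
\begin{align}
nH^2(\nu_{n,h}^B,\nu_{n,0}^B)
&\le2\int_B^\infty\big(\sqrt{\rho_n(y+h)}-\sqrt{\rho_n(y)}\big)^2dy
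+2\int_B^\infty\rho_n(y)\,\omega\big(\alpha\ln(1+h/y)\big)\,dy\nonumber\\
&\le CA^2B^{\alpha-2}+CA^\alpha\int_0^{4A/B}\frac{\omega(t)}{t^{1+\alpha}}\,dt=:\varepsilon(A,B).\label{eq:hell}
\end{align}
For the first integral we used $\{(\sqrt{\rho_n})'(y)\}^2\le Cy^{\alpha-3}$, uniformly in $n$. For the second we substituted $t=\alpha|\ln(1+h/y)|$. Since $\alpha<2$ and $J_\alpha(G)<\infty$, we have $\varepsilon(A,B)\to0$ as $B\to\infty$.

Given the observations with $x>-B$, the others are i.i.d.\ from $\nu_{n,h}^B$, normalized. Its mass tends to one. By \eqref{eq:hell}, replacing these observations with draws made under $h=0$ changes the joint law by at most $C\sqrt{\varepsilon(A,B)}$ in total variation, for large $n$. They then amount to a randomization.

The observations with $x>-B$ converge in total variation to the restriction of \eqref{eq:limit} to that set. Indeed, $\rho_n(y)\to\alpha y^{\alpha-1}$ in $L^1$ on bounded intervals, and the conditional laws of the marks agree.

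Put the uniform prior on $h\in[-A,A]$ and use the loss $\ell_M=M\wedge\ell$. Letting $n\to\infty$ and then $B\to\infty$, the lower limit of the Bayes risks is at least the Bayes risk in \eqref{eq:limit}.

\subsection{The Bayes risk}

The last step is the classical argument of \citet{GS}. Observing \eqref{eq:limit} is equivalent to observing $h-D_1$ and $\F$. For an estimator $\delta(h-D_1)$, which may also depend on $\F$, the Bayes risk is
\[
\frac1{2A}\int\E\big[\ell_M(\delta(x)-x-D_1)\mathbf 1_{\{|x+D_1|\le A\}}\big]dx
\ge\frac{2A-\sqrt A}{2A}\big\{r_{\ell_M}(a,G)-M\Prob(D_1>\sqrt A)\big\}.
\]
Here we kept only $x\in[-A,A-\sqrt A]$. Independent randomization does not affect the bound. The right side tends to $r_{\ell_M}(a,G)$ as $A\to\infty$.

It remains to check that $r_{\ell_M}\uparrow r_\ell$. This is immediate if $\ell$ is bounded. Otherwise, the functions $\phi_M(c)=\E[\ell_M(c-D_1)\mid\F]$ increase to the continuous function $\phi(c)=\E[\ell(c-D_1)\mid\F]$, uniformly on compact sets by Dini's theorem. For all large $M$, they exceed $\phi(0)$ outside a common compact set. Hence $\inf\phi_M\uparrow\inf\phi$ almost surely, and monotone convergence completes the proof. \hfill$\square$

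\section{Proof of Theorem \ref{th:zero}: characterizing complete transfer}\label{app:zero}

For every loss, $r_\ell(a,G)=0$ if and only if $D_1$ is almost surely equal to an $\F$-measurable variable. In the first three subsections we assume $J_\alpha(G)=\infty$ and prove that it is.

\subsection{Information at each scale}\label{sec:scales}

Let $\xi$ be a standard normal scalar, independent of $Z$. For $j\ge0$, put $\eta_j=2^{-j}$, let $G^{(j)}$ be the law of $Ze^{\eta_j\xi}$, and set
\[
b_j=\big\|\E[\xi\mid Ze^{\eta_j\xi}]\big\|_2\in[0,1].
\]
The family of laws of $(Z,s+\eta_j\xi)$ is differentiable in quadratic mean in $s$, with score $\xi/\eta_j$. This property is preserved by measurable maps, with the score replaced by its conditional expectation \citep[Section 25.5]{vdV}. The family $G_s^{(j)}$ therefore has constant Fisher information $b_j^2/\eta_j^2$, and
\[
H(G^{(j)},G_s^{(j)})\le|s|\,b_j/(2\eta_j).
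\]
The law $G^{(j)}$ is a mixture of the laws $G_s^{(j+1)}$ over $s\sim N(0,3\eta_j^2/4)$. Convexity of $H^2$ gives $H(G^{(j)},G^{(j+1)})\le b_{j+1}$. Since $G^{(j)}\to G$ weakly and $H$ is weakly lower semicontinuous, $H(G,G^{(j)})\le\sum_{l>j}b_l$. Thus $\sqrt{\omega(s)}\le2\sum_{l\ge j}b_l$ for $|s|\le\eta_j$. Young's inequality for sequences yields
\[
J_\alpha(G)\le C\sum_j2^{j\alpha}\Big(\sum_{l\ge j}b_l\Big)^2\le C'\sum_j2^{j\alpha}b_j^2.
\]
The last sum is therefore infinite.

Call $j$ \emph{good} if $b_j>0$ and $b_{j+1}\le4b_j$. Since $b_j\le1$, any other index $j$ with $b_j>0$ is followed by a first good index $j'$, and $b_j\le4^{-(j'-j)}b_{j'}$. The other indices thus contribute at most a constant multiple of the sum over good indices. Consequently,
\begin{align}
\sum_{j\text{ good}}2^{j\alpha}b_j^2=\infty.\label{eq:good}
\end{align}

\subsection{A test function for each good scale}

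Fix a good $j$ and write $\eta=\eta_j$. Let $\varphi_\eta$ be the $N(0,\eta^2)$ density. Define
\[
g(z)=b_j^{-1}\E[\xi\mid Ze^{\eta\xi}=z],\qquad
\psi_j(z)=\int g(ze^u)\varphi_\eta(u)\,du,\qquad
F(s)=\E\psi_j(Ze^s).
\]
Then $\E g(Ze^{\eta\xi})^2=1$ and $\psi_j(ze^s)=\int g(ze^u)\varphi_\eta(u-s)\,du$. For $G$-almost every $z$, this is smooth in $s$. For $|s|\le\eta$, the Cauchy--Schwarz inequality gives
\begin{align}
\E\psi_j(Z)=0,\qquad\E\psi_j(Z)^2\le1,\qquad
\E\big(\partial_s\psi_j(Ze^s)\big)^2\le\int\frac{\varphi_\eta'(u-s)^2}{\varphi_\eta(u)}\,du\le\frac C{\eta^2}.\label{eq:moments}
\end{align}
Also $F'(0)=\eta^{-1}\E[\xi\,g(Ze^{\eta\xi})]=b_j/\eta$.

To bound $F''$, split the Gaussian smoothing into two parts, with standard deviations $\eta/2$ and $\eta'=\sqrt3\,\eta/2$. Put $q_s(z)=\partial_s\int g(ze^u)\varphi_{\eta'}(u-s)\,du$. Then $F'(s+v)=\E q_s(Ze^{v+\eta\xi/2})$. As in \eqref{eq:moments}, $\|q_s(Ze^{\eta\xi/2})\|_2\le C/\eta$ for $|s|\le\eta$. Differentiating at $v=0$ and conditioning on $Ze^{\eta\xi/2}$ gives
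\[
|F''(s)|=\frac2\eta\,\big|\E[\xi\,q_s(Ze^{\eta\xi/2})]\big|\le\frac{2Cb_{j+1}}{\eta^2}\le\frac{8Cb_j}{\eta^2}.
\]
Hence there is an absolute constant $\varepsilon_0\in(0,1)$ such that
\begin{align}
\E\,\partial_s\psi_j(Ze^s)\ge\frac{b_j}{2\eta_j}\qquad\text{for }|s|\le\varepsilon_0\eta_j.\label{eq:drift}
\end{align}

\subsection{Two versions of the gap must agree}\label{sec:replica}

Let $D_1'$ be a conditionally independent copy of $D_1$ given $\F$, and put $\Delta=D_1'-D_1$. It suffices to show that $\Delta=0$ almost surely. Define
\[
\Gamma_i'=(D_i+\Delta)^\alpha,\qquad Z_i'=\Gamma_iZ_i/\Gamma_i'=Z_ie^{u_i(\Delta)},\qquad u_i(t)=-\alpha\ln(1+t/D_i).
\]
The primed sequence is built from $(\F,D_1')$ exactly as the original is built from $(\F,D_1)$. In particular, the $Z_i'$ are i.i.d.\ with law $G$.

Fix $t_0>0$ and $N\ge\max(1,2\alpha t_0/\varepsilon_0)$. Let $K_j=\{i:N2^j<i^a\le N2^{j+1}\}$, whose cardinality is of order $2^{j\alpha}$ for large $j$. Let $\Omega_0$ be the event that
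\[
N2^{j-1}\le D_i+t\le N2^{j+2}\qquad\text{for all }j\ge j_0,\ i\in K_j,\ |t|\le t_0.
\]
It depends only on $(\Gamma_i)$, and its probability tends to one as $j_0\to\infty$, by the strong law. On $\Omega_0$, for these $i$ and $t$,
\begin{align}
|u_i(t)|\le\varepsilon_0\eta_j,\qquad\frac{\alpha\eta_j}{4N}\le-u_i'(t)\le\frac{2\alpha\eta_j}N.\label{eq:speed}
\end{align}
With sums over the good $j\in[j_0,j_1]$, put
\[
S(t)=\sum_jb_j\sum_{i\in K_j}\psi_j\big(Z_ie^{u_i(t)}\big),\qquad v=\sum_jb_j^2\,|K_j|.
\]
By \eqref{eq:good}, $v\to\infty$ as $j_1\to\infty$. The variables $S(0)$ and $S(\Delta)$ are the same function of $(Z_i)$ and of $(Z_i')$, respectively. By \eqref{eq:moments}, each has mean zero and variance at most $v$.

On $\Omega_0$, conditionally on $\Gamma=(\Gamma_i)$, the terms of $S'(t)$ are independent. For fixed $|t|\le t_0$, \eqref{eq:moments}--\eqref{eq:speed} give
\[
\E[S'(t)\mid\Gamma]\le-\frac{\alpha v}{8N},\qquad\var(S'(t)\mid\Gamma)\le Cv.
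\]
Integrate $S'$ from $0$ to $\Delta$. On $\Omega_0\cap\{|\Delta|\le t_0\}$, we obtain
\[
\frac{\alpha v}{8N}|\Delta|\le|S(0)|+|S(\Delta)|+\int_{-t_0}^{t_0}\big|S'(t)-\E[S'(t)\mid\Gamma]\big|\,dt.
\]
The expectation of the right side over $\Omega_0$ is $O(\sqrt v)$. Letting $j_1\to\infty$ shows that $\Delta=0$ almost surely on this event. Now let $j_0\to\infty$ and then $t_0\to\infty$.

\subsection{The converse and the Sobolev criterion}

Assume $J_\alpha(G)<\infty$, and let $\Lambda_h$ be the intensity of the Poisson process \eqref{eq:limit}. The calculation \eqref{eq:hell} remains valid with $\alpha y^{\alpha-1}$ in place of $\rho_n(y)$. Both $\Lambda_0$ and $\Lambda_1$ are finite on $\{x>-B\}$, so $H^2(\Lambda_0,\Lambda_1)<\infty$. The two Poisson laws have Hellinger affinity $\exp(-H^2(\Lambda_0,\Lambda_1)/2)>0$, and are not mutually singular. If $D_1$ were $\F$-measurable, $h$ could be recovered exactly from \eqref{eq:limit}, and they would be singular. Hence $r_\ell(a,G)>0$.

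Now let $d=1$. Suppose that $\ln Z$ gives mass $w>0$ to a Lebesgue null subset of $\mathbb R$. By Fubini's theorem, $\ln Z+t$ gives this set mass zero for almost every $t$. Then $\omega(t)\ge w$ almost everywhere, and $J_\alpha(G)=\infty$. Otherwise the finite part of the law has a density $f$, and $\omega(t)=\|\sqrt f(\cdot-t)-\sqrt f\|_2^2$. Finiteness of $J_\alpha(G)$ is then the difference characterization of $\sqrt f\in W^{\alpha/2,2}(\mathbb R)$. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:prob}}

If $J_\alpha(G)=\infty$, Theorems~\ref{th:upper} and~\ref{th:zero} give $\widehat y^*-y^*=o_{\Prob}(s_n)$. If $n\Prob(Y^T>y_n)\to x\in(0,\infty)$, then $(y^*-y_n)/s_n\to x^a$ by \eqref{eq:target}. Hence $n\widehat p(y_n)\to x$ in probability.

If $J_\alpha(G)<\infty$, then $nH^2(\nu_{n,0},\nu_{n,1})$ is bounded, by \eqref{eq:hell} and because both measures give mass $O(1/n)$ to $\{x>-B\}$. So there is no consistent test between $\theta=0$ and $\theta=n^{-a}$. The two endpoints differ by $s_n(1+o(1))$, and the two values of $n\Prob(Y^T>y_n)$ tend to $1$ and $2^\alpha$. Either property would therefore give a consistent test. \hfill$\square$

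\section{Proof of Theorem \ref{th:lambda}: the gain guaranteed by tail dependence}\label{app:lambda}

Let $\F_0=\sigma(D_i-D_1:i\ge1)$ and $g=\E[D_1\mid\F]-\E[D_1\mid\F_0]$. Then
\[
r(a,\delta_\infty)-r(a,G)=\E g^2.
\]
In this appendix, $D_1'$ is a conditionally independent copy of $D_1$ given $\F_0$. Put $D_i'=D_i-D_1+D_1'$ and $\Gamma_i'=(D_i')^\alpha$. By Theorem~\ref{th:zero}, $r(a,\delta_\infty)>0$, so $\Prob(D_1\ne D_1')>0$. All constants depend only on $a$.

\subsection{The lower bound}

For $0<\varepsilon\le1/4$, use the control variate $w=(\Gamma_1Z_1)^{-\varepsilon}$, which is $\F$-measurable. We have $\E w^2\le2\E Z^{-2\varepsilon}$ and
\[
\E[gw]=\E\big[(D_1-\E[D_1\mid\F_0])w\big]
=\tfrac12\,\E Z^{-\varepsilon}\ \E\big[(D_1-D_1')(\Gamma_1^{-\varepsilon}-\Gamma_1'^{-\varepsilon})\big].
\]
The product in the last expectation is nonpositive, and
\[
|\Gamma_1^{-\varepsilon}-\Gamma_1'^{-\varepsilon}|\ge\varepsilon\,|\ln(\Gamma_1/\Gamma_1')|\,\max(1,\Gamma_1,\Gamma_1')^{-1/4}.
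\]
Thus $|\E[gw]|\ge c\,\varepsilon\,\E Z^{-\varepsilon}$ with $c>0$. H\"older's inequality and $\E Z^{-1}\le1$ give $\E Z^{-2\varepsilon}\le(\E Z^{-\varepsilon})^{(1-2\varepsilon)/(1-\varepsilon)}$. Also $\E Z^{-\varepsilon}\ge\E\min(1,1/Z)=\lambda$. By Cauchy--Schwarz,
\[
\E g^2\ge\frac{(\E[gw])^2}{\E w^2}\ge\frac{c^2}2\,\varepsilon^2\lambda^{1/(1-\varepsilon)}.
\]
Choose $\varepsilon=1/(4\ln(e/\lambda))$. Then $\lambda^{1/(1-\varepsilon)}\ge e^{-1/3}\lambda$, which proves the lower bound.

\subsection{Sharpness}

Given $\F_0$ and $D_1$, the marks have law $P=\bigotimes_iG_{\ln\Gamma_i}$. Define $P'$ in the same way from $D_1'$. Regard $g$ as a function of the spacings and the marks, and write $Pg$ for its integral over the marks. Then
\[
\E g^2=\tfrac12\E\big[(D_1-D_1')(Pg-P'g)\big],\qquad
|Pg-P'g|\le H(P,P')\sqrt{2(Pg^2+P'g^2)}.
\]
Cauchy--Schwarz and subadditivity of $H^2$ over products give
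\begin{align}
\E g^2\le\E\Big[(D_1-D_1')^2\sum_i\omega\big(\ln(\Gamma_i/\Gamma_i')\big)\Big].\label{eq:gain}
\end{align}
The series $\sum_i\E[(D_1-D_1')^2\ln^2(\Gamma_i/\Gamma_i')]$ converges. Indeed, each term is finite, and
\[
|\ln(\Gamma_i/\Gamma_i')|\le\alpha\,|D_1-D_1'|/\min(D_i,D_i').
\]
By Cauchy--Schwarz, the $i$-th term is $O(i^{-2a})$ for large $i$, and $2a>1$.

For $\lambda\le1/2$, let $Z=\infty$ with probability $1-\lambda$. Otherwise let $Z=\lambda^B$, where $B$ has density $2\sin^2(\pi x)$ on $[0,1]$. On that event $\lambda\le Z\le1$, so $G\in\mathcal G_\lambda$. Moreover,
\[
\omega(t)\le t^2\|(\sqrt f)'\|_2^2=\frac{\pi^2\lambda\,t^2}{\ln^2\lambda}.
\]
Inserting this in \eqref{eq:gain} proves the upper bound on the infimum. For $\lambda>1/2$, that bound follows from $\RVR\le1$.

Finally, $G=\lambda\delta_1+(1-\lambda)\delta_\infty$ belongs to $\mathcal G_\lambda$ and has an atom at a finite point. Theorem~\ref{th:zero} gives $\RVR(a,G)=1$. If $\lambda=0$, then $G=\delta_\infty$ and the RVR is zero. \hfill$\square$

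\end{document}
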